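\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Pen}{\mathcal{P}}
\newcommand{\cB}{\overline{B}}
\newcommand{\dto}{\stackrel{\mathcal{D}}{\rightarrow}}
\DeclareMathOperator{\Argmin}{Argmin}
\DeclareMathOperator{\dom}{dom}

\title{The half-dimension threshold for convergence in distribution of random closed sets and normal integrands, with a converse of the argmin theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
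The law of a random closed set is determined by its probabilities of hitting finite unions of balls. We ask how sparse these unions may be. If the radii are subject to $\sum r_j^s<\eta$, then the critical exponent $s$ is half the Hausdorff dimension of the carrier space. Above this value such unions determine the law, and convergence in distribution, for every $\eta>0$. Below it, and for small $\eta$, they do not distinguish a set that is almost always empty from one that is almost never empty. In $\R^p$, unions of $m(r)$ balls of a common radius $r$ suffice if and only if $r^{p/2}m(r)$ is unbounded. The same threshold governs epi-convergence in distribution of normal integrands. As an application we reverse the argmin theorem: convergence of penalized minimizers to their Choquet capacities forces epi-convergence in distribution up to additive constants. Sparse feasible sets are enough for this above the threshold, and not below it.
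\end{abstract}

\section{Introduction}
Throughout, the carrier space $(E,d)$ is a non-empty metric space whose closed balls $\cB(x,r)$ are compact. Every locally compact second countable Hausdorff space has such a metric \cite{Vaughan}. We write $\dim E$ for the Hausdorff dimension, $A^0$ for the interior of $A\subseteq E$, and $\F$ for the family of closed sets. Let $\M(A)$ consist of the closed sets that miss $A$, and $\Hh(A)$ of those that hit $A$. The \emph{Fell topology} $\tau_F$ is generated by the $\M(K)$ with $K$ compact and the $\Hh(G)$ with $G$ open. A \emph{random closed set} is a Borel random element of $(\F,\tau_F)$.

Given a law $Q$ on $\F$, a compact $K$ is a \emph{$Q$-continuity set} if $Q(\Hh(K))=Q(\Hh(K^0))$. Such sets are stable under finite unions, and for each centre they include the closed balls of all but countably many radii. For a net of laws,
\begin{equation}\label{basic}
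Q_\alpha\rightarrow_w Q\quad\Longleftrightarrow\quad Q_\alpha(\Hh(K))\rightarrow Q(\Hh(K))\ \text{ for all $Q$-continuity sets }K,
\end{equation}
see Molchanov \cite[Theorem 1.7.7]{Molchanov} and, for nets, Ferger \cite[Theorem 1]{Ferger}. This contains the uniqueness part of Choquet's theorem. We call a class $\V$ of compact sets \emph{determining} if the numbers $Q(\Hh(U))$, $U\in\V$, identify $Q$ among all laws. We call it \emph{convergence determining} if, for every $Q$, it is enough to check the right side of (\ref{basic}) for the $Q$-continuity sets in $\V$. Constant nets show that the second property implies the first.

Next, let $S$ be the set of lower semicontinuous $f:E\rightarrow\overline{\R}$, and put $I_A(f):=\inf_Af$. The \emph{epi-topology} $\tau_e$ is generated by the sets $\{I_K>a\}$ and $\{I_G<a\}$ with $K$ compact, $G$ open and $a\in\R$. It is compact and metrisable, its convergence is epi-convergence, and the functionals $I_K$ generate its Borel sets, see \cite[Section 5.3]{Molchanov}. A \emph{normal integrand} is a Borel random element of $(S,\tau_e)$. Ferger \cite{Ferger} gives a countable convergence determining class of finite unions of balls. He deduces that epi-convergence in distribution is decided by the joint laws of the infima over finitely many balls. He also shows that it makes nearly optimal solutions converge to the Choquet capacity of the limiting set of minimizers.

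In these criteria the number of balls is unrelated to their size, so the balls may cover any compact set. At the other extreme are the finite-dimensional distributions, which use points in place of balls and do not determine the law on $S$. We locate the transition between the two. For $s,\eta>0$ call finitely many balls $\cB(x_j,r_j)$ with positive radii \emph{$(s,\eta)$-thin} if
$$
 r_1^s+\dots+r_m^s<\eta ,
$$
and let $\U(s,\eta)$ be the class of their unions. In $\R^p$ these sets can cover a given cube for every $\eta$ only if $s>p$. We prove that the transition nevertheless takes place at
$$
 s=\tfrac12\dim E ,
$$
on every carrier space.

Section 2 treats random closed sets. It also gives an exact criterion, covering the critical order, for balls of equal radius in $\R^p$. Section 3 establishes the threshold for normal integrands. In Section 4 we use it to prove a converse of the argmin theorem. Three auxiliary lemmas are proved in the appendix.

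\section{Convergence determining classes on $(\F,\tau_F)$}
For the positive results we replace the inclusion-exclusion formula by the approximate version of Linial and Nisan \cite{LinialNisan}, in the following form.

\begin{lemma}\label{cheb}
For $N,j\in\N$ there is a multilinear polynomial $q$ on $\{0,1\}^N$ of degree at most $j\lceil\sqrt N\rceil$ with $q(1,\dots,1)=1$ and $|q|\le2^{-j}$ at all other points.
\end{lemma}

\begin{proof}
Let $T_n$ be the Chebyshev polynomial of degree $n=\lceil\sqrt N\rceil$. Then $|T_n|\le1$ on $[-1,1]$ and $T_n(1+1/N)\ge1+n^2/N\ge2$. Take
$$
 q(y):=\Big(T_n\big((1+y_1+\dots+y_N)/N\big)\big/\,T_n(1+1/N)\Big)^j
$$
and reduce it by means of $y_i^2=y_i$.
\end{proof}

\begin{lemma}\label{cover}
Let $2s>\dim E$, $\eta>0$ and $0<\delta<1$. Let $K\subseteq G$ with $K$ compact and $G$ open, and suppose that for each centre countably many radii are forbidden. Then there are closed balls $B_1,\dots,B_N$ with permitted radii and a polynomial $q(y)=\sum_Jc_J\prod_{i\in J}y_i$ on $\{0,1\}^N$ such that:
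\begin{itemize}
\item[(a)] $K\subseteq B_1\cup\dots\cup B_N\subseteq G$;
\item[(b)] $q(1,\dots,1)=1$, and $|q|\le\delta$ at all other points;
\item[(c)] $(B_i)_{i\in J}$ is $(s,\eta)$-thin whenever $c_J\neq0$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $t$ with $\dim E<t<2s$ and $j$ with $2^{-j}\le\delta$. Choose $k_0$ so large that the closed $2^{-k_0}$-neighbourhood of $K$ lies in $G$ and
\begin{equation}\label{tail}
 j\sum_{k\ge k_0}\lceil2^{(k+1)t/2}\rceil\,2^{-ks}<\eta .
\end{equation}
The compact set $K$ has $t$-dimensional Hausdorff measure zero. It is therefore covered by finitely many balls $B_i$ centred in $K$, with radii $r_i<2^{-k_0}$ and $\sum r_i^t<1$. After a slight enlargement all radii are permitted.

The number $N_k$ of indices with $2^{-k-1}<r_i\le2^{-k}$ is at most $2^{(k+1)t}$. Apply Lemma \ref{cheb} to each non-empty one of these groups of variables, and let $q$ be the product of the resulting polynomials. Then (a) and (b) hold. A monomial of $q$ contains at most $j\lceil\sqrt{N_k}\rceil$ variables of the $k$-th group, so (c) follows from (\ref{tail}).
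\end{proof}

\begin{theorem}\label{main}
Let $s>0$.
\begin{itemize}
\item[(1)] If $2s>\dim E$, then $\U(s,\eta)$ is convergence determining for every $\eta>0$.
\item[(2)] If $2s<\dim E$, then for every $\delta\in(0,1)$ there are $\eta>0$ and random finite sets $C,C'$ in a compact subset of $E$ such that
$$
 \PP(C=\emptyset)\ge1-\delta,\qquad\PP(C'=\emptyset)\le\delta ,
$$
while $C\cap U$ and $C'\cap U$ have the same law for every $U\in\U(s,\eta)$. In particular, $\U(s,\eta)$ is not determining for small $\eta$.
\end{itemize}
\end{theorem}

\begin{proof}
(1) Suppose that $Q_\alpha(\M(U))\rightarrow Q(\M(U))$ for all $Q$-continuity sets $U\in\U(s,\eta)$. Let $K\subseteq G$ with $K$ compact and $G$ open. Apply Lemma \ref{cover}, permitting only balls that are $Q$-continuity sets, and put $V:=\bigcup B_i$. Substitute $y_i=1_{\M(B_i)}$ in $q$. By (c) the result is a finite linear combination of indicators $1_{\M(U)}$ whose integrals converge. By (b) it differs from $1_{\M(V)}$ by at most $\delta$. Hence
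$$
 \limsup_\alpha|Q_\alpha(\M(V))-Q(\M(V))|\le2\delta .
$$
Since $\M(G)\subseteq\M(V)\subseteq\M(K)$ and $\delta$ is arbitrary,
\begin{equation}\label{two}
 \liminf_\alpha Q_\alpha(\M(K))\ge Q(\M(G)),\qquad\limsup_\alpha Q_\alpha(\M(G))\le Q(\M(K)).
\end{equation}
In the first inequality let $G$ run through the open $1/n$-neighbourhoods of $K$. Apply the second to the open set $K^0$ and to compact sets increasing to $K^0$. This gives
$$
 Q(\M(K))\le\liminf_\alpha Q_\alpha(\M(K))\le\limsup_\alpha Q_\alpha(\M(K))\le Q(\M(K^0)),
$$
and (\ref{basic}) yields $Q_\alpha\rightarrow_wQ$.

\medskip
(2) Fix $t$ with $2s<t<\dim E$ and put $\gamma:=s/t<1/2$. We construct the two sets in $[0,1)$ and then map them to $E$. Let $W,W'$ be independent Brownian motions on $[0,1]$. For a Borel set $\Gamma\subseteq[0,1]$ let
\begin{equation}\label{resample}
 W^\Gamma(u):=\int_0^u1_{\Gamma^c}\,dW+\int_0^u1_\Gamma\,dW'
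\end{equation}
be the Brownian motion whose increments on $\Gamma$ have been resampled.

\emph{Step 1: a functional that thin resampling can hardly change.} Let $\mathcal C$ be the space of continuous $w:[0,1]\rightarrow\R$ with $w(0)=0$. Define $\rho(w,w')$ as the infimum of $\sum|J_i|^\gamma$ over all finite families of closed intervals $J_i\subseteq[0,1]$ with rational endpoints such that $w-w'$ is constant on each component of $[0,1]\setminus\bigcup J_i$. Then $\rho$ is a pseudometric bounded by $1$. It is Borel, because there are countably many families and each imposes a closed condition.

Let $\mathcal C_\kappa$ be the set of $w\in\mathcal C$ with $|w(u)-w(v)|\le\kappa|u-v|^\gamma$ for all $u,v$. As $\gamma<1/2$, we can fix $\kappa$ with $\PP(W\notin\mathcal C_\kappa)\le\delta/4$. Merging intervals that intersect does not increase $\sum|J_i|^\gamma$. For disjoint $J_i$ as above, $w(1)-w'(1)$ is the sum of the increments of $w-w'$ over the $J_i$. Therefore
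$$
 |w(1)-w'(1)|\le2\kappa\,\rho(w,w')\qquad\text{for }w,w'\in\mathcal C_\kappa .
$$
Consequently the McShane extension
$$
 \Lambda(w):=\inf\{w'(1)+2\kappa\,\rho(w,w'):w'\in\mathcal C_\kappa\},\qquad w\in\mathcal C,
$$
is real-valued, equals $w(1)$ on $\mathcal C_\kappa$, and is $2\kappa$-Lipschitz for $\rho$. The sets $\{\Lambda<a\}$ are projections of Borel sets, so $\Lambda$ is measurable for the completed Wiener measure. The path $W-W^\Gamma$ is constant on intervals disjoint from $\Gamma$. Thus, whenever finitely many intervals $J_i$ cover $\Gamma$,
\begin{equation}\label{bounded}
 |\Lambda(W)-\Lambda(W^\Gamma)|\le2\kappa\sum_i|J_i|^\gamma\qquad\text{almost surely.}
\end{equation}

\emph{Step 2: two random sets.} Consider
$$
 \varphi(u):=1-\delta+\delta\,(1-|u|/\delta^2)_+,\qquad\widetilde\varphi(u):=(1-|u|/\delta)_+ .
$$
Triangle functions are characteristic functions, and hence so are $\varphi$ and $\widetilde\varphi$. They coincide on $[-\delta^2,\delta^2]$. By Lemma \ref{spectral} in the appendix there are random finite sets $X,X'\subseteq[0,1)$ such that, for all Borel sets $\Gamma$,
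\begin{equation}\label{void}
\begin{aligned}
 \PP(X\cap\Gamma=\emptyset)&=\EE\,\varphi\big(\Lambda(W)-\Lambda(W^\Gamma)\big),\\
 \PP(X'\cap\Gamma=\emptyset)&=\EE\,\widetilde\varphi\big(\Lambda(W)-\Lambda(W^\Gamma)\big).
\end{aligned}
\end{equation}
Take $\Gamma=[0,1]$. Since $\varphi\ge1-\delta$, we get $\PP(X=\emptyset)\ge1-\delta$. Since $\int\widetilde\varphi=\delta$,
$$
 \PP(X'=\emptyset)\le2\,\PP(W\notin\mathcal C_\kappa)+\EE\,\widetilde\varphi\big(W(1)-W'(1)\big)\le\frac\delta2+\frac{\delta}{\sqrt{4\pi}}\le\delta .
$$
On the other hand, by (\ref{bounded}) the two probabilities in (\ref{void}) are equal as soon as $\Gamma$ is covered by finitely many intervals with $2\kappa\sum|J_i|^\gamma\le\delta^2$.

\emph{Step 3: transfer to $E$.} Lemma \ref{param} in the appendix provides a Borel map $\psi$ from $[0,1)$ into a compact subset of $E$, and constants $n_0,c$, such that the preimage of every closed ball of radius $r$ is covered by $n_0$ intervals of length at most $cr^t$. Put
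$$
 C:=\psi(X),\qquad C':=\psi(X'),\qquad\eta:=\delta^2/(2\kappa n_0c^\gamma).
$$
Let $U\in\U(s,\eta)$ and let $K\subseteq U$ be compact. Because $t\gamma=s$, the set $\Gamma=\psi^{-1}(K)$ is covered by finitely many intervals with $\sum|J_i|^\gamma\le n_0c^\gamma\eta$. Step 2 shows that $\PP(C\cap K=\emptyset)=\PP(C'\cap K=\emptyset)$. So $C\cap U$ and $C'\cap U$ have the same hitting probabilities, and therefore the same law.
\end{proof}

The convergence determining classes of Norberg \cite{Norberg}, Salinetti and Wets \cite{SalWets} and Ferger \cite{Ferger} are all separating: between a compact set and any of its neighbourhoods lies a member of the class. In $\R^p$ with $p/2<s\le p$ the class $\U(s,\eta)$ is far from separating, since its members have volume $O(\eta^{p/s})$. In the negative direction, it is classical that the counts in a bounded number of intervals do not determine a point process, see \cite[Section 2.3]{Daley}.

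For $N$ events, the role of the order $\sqrt N$ was discovered by Linial and Nisan \cite{LinialNisan}. Its dual form, in terms of locally indistinguishable distributions, is developed in \cite{BIVW}. Those results concern one fixed resolution. Part (2) needs a single pair of laws that agree exactly at all resolutions, including on unions that mix balls of very different sizes. This is what the almost sure bound (\ref{bounded}) achieves.

\begin{remark}
In $\R^p$ the failure for $s<p/2$ occurs for every $\eta$, and also among stationary sets. Indeed, dilating $C$ and $C'$ by $\lambda$ replaces $\eta$ by $\lambda^s\eta$. Now put independent copies of the dilated set into the cells of a sufficiently coarse cubic lattice, and apply a uniform random shift. By independence, the traces on members of $\U(s,\lambda^s\eta)$ still agree in law. A cube with twice the side of a cell is hit with probability at most $3^p\delta$ by the first stationary set, and at least $1-\delta$ by the second.
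\end{remark}

For balls of equal radius we can also decide the critical order. Given a non-increasing function $m:(0,1]\rightarrow\N$, let $\V(m)$ consist of all unions of at most $m(r)$ closed balls of radius $r$, where $0<r\le1$.

\begin{theorem}\label{equal}
For $E=\R^p$ the following statements are equivalent:
\begin{itemize}
\item[(1)] $\V(m)$ is convergence determining.
\item[(2)] $\V(m)$ is determining.
\item[(3)] $\limsup_{r\downarrow0}r^{p/2}m(r)=\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (3), and let $K\subseteq G$ and $j\in\N$ be given, with $K$ compact and $G$ open. We can cover $K$ by $N\le c_Kr^{-p}$ balls of radius $r/2$ centred in $K$. By (3) there are arbitrarily small $r$ with $j\lceil\sqrt N\rceil\le m(r)$. Enlarge the balls to a common radius $r'\in[r/2,r]$ for which all of them are $Q$-continuity sets, and note that $m(r')\ge m(r)$. With Lemma \ref{cheb} in place of Lemma \ref{cover} we obtain (\ref{two}), and then (1) as before. We already know that (1) implies (2).

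Now assume that (3) fails, so that $r^{p/2}m(r)$ is bounded on $(0,1]$. Call the half-open dyadic cubes of side $2^{-k}$ \emph{$k$-cubes}. A ball of radius $r\in(2^{-k-1},2^{-k}]$ meets at most $3^p$ of them. So there are a constant $b$ and positive integers $m_k\le b\,2^{kp/2}$ such that every member of $\V(m)$ is covered by $m_k$ $k$-cubes for some $k\ge0$.

Let $L$ be a large integer. The cube $[0,L)^p$ consists of $N_k=L^p2^{kp}\ge m_k$ $k$-cubes. We work with finite signed measures on the finite subsets of $[0,L)^p$, under the total variation norm. Call such a measure \emph{$k$-null} if its image under $F\mapsto F\cap V$ vanishes for every union $V$ of at most $m_k$ $k$-cubes. It suffices to find a non-zero measure that is $k$-null for all $k$. Its total mass is then zero, and its normalised positive and negative parts are two different laws that agree on $\V(m)$.

\emph{Step 1: a correction at one scale.} Number the $k$-cubes. Write a finite set as $(z_1,\dots,z_{N_k})$, where $z_i$ is its part in the $i$-th cube, translated to $[0,2^{-k})^p$. A measure is \emph{$k$-exchangeable} if it is invariant under permutations of these coordinates. It is then $l$-exchangeable for all $l<k$.

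Write $n=m_k$, and for $\emptyset\ne J\subseteq\{1,\dots,n\}$ put
$$
 \nu_J(z):=\frac1{|J|}\sum_{i\in J}\delta_{z_i},\qquad a_J:=(-1)^{n-|J|}\frac{|J|^n}{n!}.
$$
Define a linear operator on measures by
$$
 R_k\mu:=\sum_Ja_J\int\nu_J(z)^{\otimes N_k}\,\mu(dz).
$$
It has the following properties.
\begin{itemize}
\item[(i)] $R_k\mu$ is $k$-exchangeable, and $\|R_k\mu\|$ is at most $(2e)^{m_k}$ times the norm of the marginal of $\mu$ on the first $m_k$ $k$-cubes. Indeed, $\sum|a_J|\le2^nn^n/n!\le(2e)^n$.
\item[(ii)] If $\mu$ is $k$-exchangeable, then $\mu-R_k\mu$ is $k$-null. Indeed, inclusion-exclusion over the range of a map $\{1,\dots,n\}\rightarrow\{1,\dots,n\}$ gives
$$
 \sum_Ja_J\,\nu_J(z)^{\otimes n}=\frac1{n!}\sum_{\pi}\delta_{(z_{\pi(1)},\dots,z_{\pi(n)})},
$$
where $\pi$ runs through the permutations. So $R_k\mu$ and $\mu$ have the same marginal on any $n$ coordinates.
\item[(iii)] If $\mu$ is $k$-null and $l<k$, then $R_l\mu$ is $k$-null. Indeed, $R_l\mu$ is a finite linear combination of images of $\mu$ under maps $(z_i)\mapsto(z_{\phi(i)})$ that copy the contents of $l$-cubes. The contents of $m_k$ given $k$-cubes after copying are a function of the contents of at most $m_k$ fixed $k$-cubes before copying.
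\end{itemize}

\emph{Step 2: all scales.} Let $\sigma$ be the measure of Lemma \ref{flat} in the appendix. It is a signed mixture of homogeneous Poisson laws, so it is $k$-exchangeable for every $k$. Its norm is bounded below by a positive constant independent of $L$. Its marginal on $m_k$ $k$-cubes has norm at most $16\pi\exp(-N_k/(8m_k))$. Put $\sigma_{-1}:=\sigma$ and
$$
 \sigma_k:=(\mathrm{Id}-R_0)(\mathrm{Id}-R_1)\cdots(\mathrm{Id}-R_k)\,\sigma .
$$
Here each $R_l$ acts on an $l$-exchangeable measure, by (i). So (ii) and (iii) show that $\sigma_k$ is $l$-null for all $l\le k$. From (i), $1+(2e)^n\le e^{2n}$ and $m_0+\dots+m_k\le4b\,2^{kp/2}$ we get
\begin{align*}
 \|\sigma_k-\sigma_{k-1}\|&\le16\pi\exp\Big(2\sum_{l\le k}m_l-\frac{N_k}{8m_k}\Big)\\
 &\le16\pi\exp\Big(-2^{kp/2}\Big(\frac{L^p}{8b}-8b\Big)\Big).
\end{align*}
For large $L$ the sum of these bounds over $k\ge0$ is smaller than $\|\sigma\|$. Then $\sigma_k$ converges in norm to a non-zero measure that is $l$-null for every $l$. Hence (2) fails.
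\end{proof}

The identity in (ii) is a polarization formula. It is a version of the signed de Finetti representation of finitely exchangeable laws, for which see \cite{JKY}.

\begin{remark}
Theorem \ref{main} leaves open the single exponent $s=\frac12\dim E$ for unequal radii. Note also that both theorems concern exact probabilities and their limits. The coefficients in Lemma \ref{cover} are large, and we claim no stability under sampling error.
\end{remark}

\section{Epi-convergence in distribution on $(S,\tau_e)$}
Let $Z$ be a normal integrand. We call $B=\cB(x,r)$ \emph{regular for $Z$} if $u\mapsto I_{\cB(x,u)}(Z)$ is almost surely continuous at $r$. This holds at each continuity point of the monotone function $u\mapsto\EE\arctan I_{\cB(x,u)}(Z)$, and so for all but countably many $r$. For a regular ball, the lower semicontinuous functional $I_B$ and its upper semicontinuous majorant $I_{B^0}$ agree at $Z$ almost surely. Thus $I_B$ is almost surely continuous at $Z$.

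\begin{theorem}\label{epi}
Let $2s>\dim E$ and $\eta>0$. For normal integrands $Z_\alpha$ and $Z$ the following statements are equivalent:
\begin{itemize}
\item[(1)] $Z_\alpha\dto Z$ in $(S,\tau_e)$.
\item[(2)] For every $(s,\eta)$-thin family $B_1,\dots,B_m$ of balls that are regular for $Z$,
$$
 \big(I_{B_1}(Z_\alpha),\dots,I_{B_m}(Z_\alpha)\big)\dto\big(I_{B_1}(Z),\dots,I_{B_m}(Z)\big)\quad\text{in }\overline{\R}^m .
$$
\end{itemize}
If $2s<\dim E$ and $\eta$ is small enough, then (2) does not imply (1).
\end{theorem}

\begin{proof}
The continuous mapping theorem shows that (1) implies (2). Assume (2). The set of laws on $S$ is compact, so it suffices to show that the limit $Y$ in distribution of any convergent subnet has the law of $Z$. For thin families of balls that are regular for both $Y$ and $Z$, the two vectors of infima have the same law.

Take compact sets $K_l$, open sets $G_l\supseteq K_l$ and real numbers $a_l$, $1\le l\le n$. Apply Lemma \ref{cover} to each pair $K_l\subseteq G_l$, with $\eta/n$ in place of $\eta$, permitting only balls that are regular for $Y$ and $Z$. We obtain balls $B_{li}$ with union $V_l$, and polynomials $q_l$. Substitute $y_i=1\{I_{B_{li}}>a_l\}$ in $q_l$ and form the product $q_1\cdots q_n$, a function on $S$.

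Each monomial of this product involves an $(s,\eta)$-thin family. So the product has the same expectation at $Y$ and at $Z$. Moreover, it differs by at most $\delta$ from the indicator of $\bigcap_l\{I_{V_l}>a_l\}$. Hence
$$
 \PP(I_{G_l}(Y)>a_l,\ 1\le l\le n)\le\PP(I_{K_l}(Z)>a_l,\ 1\le l\le n)+2\delta .
$$
Let $\delta\downarrow0$ and let $G_l$ shrink to $K_l$ through metric neighbourhoods. By lower semicontinuity and compactness, $I_{G_l}(Y)\uparrow I_{K_l}(Y)$. Exchanging the roles of $Y$ and $Z$, we find that their laws agree on all sets $\bigcap_l\{I_{K_l}>a_l\}$. These sets form a $\pi$-system generating the Borel sets, and (1) follows.

For $2s<\dim E$ take $C,C'$ from Theorem \ref{main} (2) with $\delta=1/3$, and put
\begin{equation}\label{example}
 Z:=1-1_C,\qquad Z_\alpha:=1-1_{C'}\quad\text{for all }\alpha .
\end{equation}
These are normal integrands with different laws, and in (2) there is equality in law.
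\end{proof}

The criteria of Molchanov \cite[Proposition 5.3.20]{Molchanov} and Ferger \cite[Theorem 3]{Ferger} require all finite families from a separating class or from a class of balls. Theorem \ref{epi} shows how far this can be reduced for arbitrary limits. Although epigraphs are subsets of $E\times\R$, the threshold is $\frac12\dim E$ and not $\frac12(\dim E+1)$. Under additional assumptions less is needed. For equi-lower semicontinuous sequences, for example, the finite-dimensional distributions suffice \cite{SalWets}.

\section{Applications to $\epsilon$-optimal solutions}
Put $A(f,\epsilon):=\{x\in E:f(x)\le I_E(f)+\epsilon\}$ and $\Argmin(f):=A(f,0)$. We use the following case of Ferger's argmin theorem \cite[Theorem 7 and Remark 3]{Ferger}. Suppose that $Z_\alpha\dto Z$ in $(S,\tau_e)$, that $0\le\epsilon_\alpha\rightarrow0$ in probability, and that the measurable selections $\xi_\alpha\in A(Z_\alpha,\epsilon_\alpha)$ lie in a fixed compact set. Then
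$$
 \limsup_\alpha\PP_\alpha(\xi_\alpha\in F)\le\PP(\Argmin(Z)\cap F\ne\emptyset)\quad\text{for all }F\in\F .
$$
The conclusion is a one-sided bound for the law of a single point. We show that it recovers epi-convergence if it is required of penalized problems on thin feasible sets.

Let $\Pen$ be the set of \emph{penalties}, that is, of continuous $g:E\rightarrow(-\infty,\infty]$ whose domain $\dom g=\{g<\infty\}$ is non-empty and relatively compact. Let $\Pen(s,\eta)$ consist of the penalties whose domain lies in a member of $\U(s,\eta)$. On the subspace $S_\R\subseteq S$ of real-valued functions consider the optimal value $v_g(f):=I_E(f+g)$, which is finite and attained.

The map $f\mapsto f+g$ from $S_\R$ to $S$ is continuous. Indeed, if $f_n\rightarrow f$ and $x_n\rightarrow x$, then $\liminf f_n(x_n)\ge f(x)>-\infty$ and $g(x_n)\rightarrow g(x)$, and recovery sequences for $f$ are recovery sequences for $f+g$. With $K$ the closure of $\dom g$ we have $v_g(f)=I_K(f+g)=I_E(f+g)$. So $v_g$ is both lower and upper semicontinuous.

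Random points $\xi_\alpha$ are called \emph{asymptotic solutions for $g$} if $\xi_\alpha\in A(Z_\alpha+g,\epsilon_\alpha)$ almost surely, for some random $\epsilon_\alpha\ge0$ tending to $0$ in probability. The property of interest is
\begin{equation}\label{cap}
 \limsup_\alpha\PP_\alpha(\xi_\alpha\in F)\le\PP(\Argmin(Z+g)\cap F\ne\emptyset)\quad\text{for all }F\in\F .
\end{equation}
Adding a random constant to $Z_\alpha$ or $Z$ does not affect (\ref{cap}), so a normalisation is needed.

\begin{theorem}\label{converse}
Let $2s>\dim E$, $\eta>0$ and $g_0\in\Pen$. For real-valued normal integrands $Z_\alpha$ and $Z$ the following statements are equivalent:
\begin{itemize}
\item[(1)] $Z_\alpha-v_{g_0}(Z_\alpha)\dto Z-v_{g_0}(Z)$ in $(S,\tau_e)$.
\item[(2)] For every $g\in\Pen$, all nets of asymptotic solutions satisfy (\ref{cap}).
\item[(3)] For every $g\in\Pen(s,\eta)$, at least one net of asymptotic solutions satisfies (\ref{cap}).
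\end{itemize}
If $2s<\dim E$ and $\eta$ is small enough, then (3) does not imply (1).
\end{theorem}

\begin{proof}
The maps $f\mapsto f-v_g(f)$ are continuous on $S_\R$ and ignore additive constants. So the validity of (1) does not depend on $g_0$. We may therefore assume that $g_0\in\Pen(s,\eta/2)$ and that $v_{g_0}(Z_\alpha)=v_{g_0}(Z)=0$.

Under (1) we have $Z_\alpha+g\dto Z+g$, and asymptotic solutions lie in the relatively compact set $\dom g$. The argmin theorem gives (2). Measurable selections of $\Argmin(Z_\alpha+g)$ exist, so (2) implies (3).

Assume (3). We first show that
\begin{equation}\label{values}
 v_h(Z_\alpha)\dto v_h(Z)\qquad\text{for all }h\in\Pen(s,\eta/2).
\end{equation}
For $b\in\R$ put $g:=\min(g_0,h-b)\in\Pen(s,\eta)$. The closed sets $F:=\{g_0\le h-b\}$ and $F':=\{h-b\le g_0\}$ cover $E$. Every $f\in S_\R$ with $v_{g_0}(f)=0$ satisfies
$$
 v_g(f)=\min(0,v_h(f)-b),\qquad f+g\ge0\text{ on }F,\qquad f+g\ge v_h(f)-b\text{ on }F'.
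$$
Thus $A(f+g,\epsilon)$ can meet $F$ only if $v_h(f)\ge b-\epsilon$, and it can meet $F'$ only if $v_h(f)\le b+\epsilon$. Let $\xi_\alpha,\epsilon_\alpha$ be given by (3) for this $g$. Then (\ref{cap}) yields
\begin{align*}
 \limsup_\alpha\PP_\alpha(v_h(Z_\alpha)>b+\epsilon_\alpha)&\le\limsup_\alpha\PP_\alpha(\xi_\alpha\in F)\le\PP(v_h(Z)\ge b),\\
 \limsup_\alpha\PP_\alpha(v_h(Z_\alpha)<b-\epsilon_\alpha)&\le\limsup_\alpha\PP_\alpha(\xi_\alpha\in F')\le\PP(v_h(Z)\le b).
\end{align*}
As $b$ is arbitrary, (\ref{values}) follows.

Next, let the domains of $g_1,\dots,g_m\in\Pen$ lie in a common member of $\U(s,\eta/2)$. For $h:=\min_j(g_j-a_j)$ we have $\{v_h>0\}=\bigcap_j\{v_{g_j}>a_j\}$. If no $a_j$ is an atom of $v_{g_j}(Z)$, then $0$ is no atom of $v_h(Z)$. So (\ref{values}) gives convergence of the joint survival functions at such points, whence
\begin{equation}\label{joint}
 (v_{g_j}(Z_\alpha))_{j\le m}\dto(v_{g_j}(Z))_{j\le m}\quad\text{in }\R^m .
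\end{equation}

Finally, let $B_j=\cB(x_j,r_j)$ be an $(s,\eta/2)$-thin family of balls that are regular for $Z$. For small $u>0$ it remains thin when all radii are increased by $u$. Choose non-negative penalties $g_j^+$ that vanish on $B_j$ and have domain in $\cB(x_j,r_j+u)$. Likewise choose non-negative $g_j^-$ that vanish on $\cB(x_j,r_j-u)$ and have domain in $B_j$. Then
$$
 I_{\cB(x_j,r_j+u)}\le v_{g_j^+}\le I_{B_j}\le v_{g_j^-}\le I_{\cB(x_j,r_j-u)} .
$$
So $(I_{B_j}(Z_\alpha))_j$ lies between two vectors which converge in distribution by (\ref{joint}). By regularity, both limits tend almost surely to $(I_{B_j}(Z))_j$ as $u\downarrow0$. Hence $(I_{B_j}(Z_\alpha))_j\dto(I_{B_j}(Z))_j$, and Theorem \ref{epi} with $\eta/2$ gives (1).

For $2s<\dim E$ consider (\ref{example}). If $\dom g\subseteq U\in\U(s,\eta)$, then $\Argmin(Z+g)$ and $\Argmin(Z_\alpha+g)$ are the same measurable function of $C\cap U$ and $C'\cap U$, respectively. They have the same law, so every measurable selection of the latter satisfies (\ref{cap}). But $Z$ is a constant function with probability at least $2/3$. As $C'$ is finite and $E$ is infinite, $Z_\alpha$ is constant with probability at most $1/3$. Hence (1) fails.
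\end{proof}

No uniqueness of minimizers is assumed in Theorem \ref{converse}. The passage from (3) to (\ref{joint}) adapts the usual identification of utility differences from choice probabilities among finitely many alternatives, see Matzkin \cite{Matzkin}. Functionals like $v_g$ are familiar as extremal integrals in the theory of random sup-measures \cite{MolStro}.

\begin{remark}
The equivalence of (1) and (2) in Theorem \ref{converse} also holds when $\dim E=\infty$. Run the proofs of Theorems \ref{epi} and \ref{converse} without the thinness condition, and use $q(y)=y_1\cdots y_N$ in place of Lemma \ref{cover}.
\end{remark}

\section{Appendix}
The first lemma uses the spectral set of a functional of white noise, a notion from the theory of noise sensitivity \cite{BKS,Tsirelson}. Recall $W^\Gamma$ from (\ref{resample}).

\begin{lemma}\label{spectral}
Let $\Lambda$ be a real functional on $\mathcal C$ that is measurable for the completed Wiener measure, and let $\varphi$ be a characteristic function. Then there is a random finite set $X\subseteq[0,1)$ such that
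$$
 \PP(X\cap\Gamma=\emptyset)=\EE\,\varphi\big(\Lambda(W)-\Lambda(W^\Gamma)\big)\quad\text{for all Borel sets }\Gamma\subseteq[0,1].
$$
\end{lemma}

\begin{proof}
For $\theta\in\R$ take the Wiener--It\^o expansion
$$
 e^{i\theta\Lambda(W)}=\sum_{n\ge0}\int_{0<u_1<\dots<u_n<1}f_n^\theta(u_1,\dots,u_n)\,dW(u_1)\cdots dW(u_n).
$$
By the It\^o isometry, $\sum_n\int|f_n^\theta|^2=1$. Let $X_\theta$ be the random set $\{u_1,\dots,u_n\}$, where $(n,u_1,\dots,u_n)$ has density $|f_n^\theta|^2$ and $n=0$ stands for the empty set.

Let $\mathcal A$ be the $\sigma$-algebra generated by the process $\int_0^\cdot1_{\Gamma^c}\,dW$. Conditioning on $\mathcal A$ multiplies $f_n^\theta$ by the indicator of $(\Gamma^c)^n$. Also, $W$ and $W^\Gamma$ are independent and identically distributed given $\mathcal A$. Therefore
$$
 \PP(X_\theta\cap\Gamma=\emptyset)=\EE\,\big|\EE[e^{i\theta\Lambda(W)}\mid\mathcal A]\big|^2=\EE\,e^{i\theta(\Lambda(W)-\Lambda(W^\Gamma))}.
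$$
The map $\theta\mapsto e^{i\theta\Lambda(W)}$ is continuous in $L^2$, so the law of $X_\theta$ is continuous in total variation. Mix these laws over the distribution of $\theta$ that has characteristic function $\varphi$, and apply Fubini's theorem.
\end{proof}

The second lemma rests on a theorem of Keleti, M\'ath\'e and Zindulka \cite{KMZ}, which they derive from the work of Mendel and Naor \cite{MendelNaor}: a compact metric space of Hausdorff dimension greater than $k\in\N$ can be mapped onto $[0,1]^k$ by a Lipschitz map.

\begin{lemma}\label{param}
Let $0<t<\dim E$. There are a compact $K\subseteq E$, a Borel map $\psi:[0,1)\rightarrow K$ and constants $n_0,c$ such that every set $\psi^{-1}(\cB(x,r))$ is covered by at most $n_0$ intervals of length at most $cr^t$.
\end{lemma}

\begin{proof}
As $E$ is $\sigma$-compact, it contains a compact $K$ with $\dim K>t$. Fix an integer $k\ge t$. Then $d^{t/k}$ is a metric on $K$, with Hausdorff dimension $(k/t)\dim K>k$. So there is a surjection $h:K\rightarrow[0,1]^k$ with $\|h(x)-h(y)\|_\infty\le c_1d(x,y)^{t/k}$. As a continuous surjection between compact metric spaces, $h$ has a Borel right inverse $\psi_1$.

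Let $\psi_2:[0,1)\rightarrow[0,1]^k$ distribute the binary digits of its argument cyclically over the $k$ coordinates. For each $n$, it maps the half-open dyadic intervals of length $2^{-nk}$ into closed dyadic cubes of side $2^{-n}$, with one cube assigned to each interval and different cubes to different intervals. Put $\psi:=\psi_1\circ\psi_2$.

If $\psi(u)\in\cB(x,r)$, then $\psi_2(u)$ lies in $h(K\cap\cB(x,r))$. This set has diameter at most $\ell:=c_1(2r)^{t/k}$ in the maximum norm. If $\ell\le1$, choose $n\ge0$ with $2^{-n-1}<\ell\le2^{-n}$. The set meets at most $3^k$ closed dyadic cubes of side $2^{-n}$, so $u$ lies in one of $3^k$ intervals of length $2^{-nk}\le(2\ell)^k$. If $\ell>1$, use the interval $[0,1]$. Thus $n_0=3^k$ and $c=(2c_1)^k2^t$ will do.
\end{proof}

\begin{lemma}\label{flat}
Let $\Pi_\lambda$ be the law of a homogeneous Poisson process on $[0,L)^p$ with $\lambda$ points on average. Put
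$$
 \chi(\theta):=\Big(\frac{\sin(\theta/2)}{\theta/2}\Big)^2,\qquad\sigma:=\int_\R\Pi_{\theta^2}\,\chi(\theta)\cos(2\theta)\,d\theta .
$$
Then $\sigma(\{\emptyset\})$ is a positive constant independent of $L$. If the Borel set $V\subseteq[0,L)^p$ has volume $vL^p>0$, then the image of $\sigma$ under $F\mapsto F\cap V$ has norm at most $16\pi e^{-1/(8v)}$.
\end{lemma}

\begin{proof}
Since $\chi(\theta)=\int_{-1}^1(1-|u|)e^{iu\theta}du$,
$$
 \sigma(\{\emptyset\})=\int e^{-\theta^2}\chi(\theta)\cos(2\theta)\,d\theta=\sqrt\pi\int_{-1}^1(1-|u|)e^{-(u+2)^2/4}\,du>0 .
$$
Given their number, the points in $V$ are independent and uniform under every $\Pi_\lambda$. So the norm in question is that of the signed distribution of this number. For suitable signs $b_n\in\{-1,1\}$ it equals
$$
 \operatorname{Re}\int_\R G(\theta)\chi(\theta)e^{2i\theta}\,d\theta,\qquad G(z):=e^{-vz^2}\sum_{n\ge0}b_n\frac{(vz^2)^n}{n!}.
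$$
The functions $G$ and $\chi$ are entire, and for $z=x+iy\neq0$ with $y\ge0$,
$$
 |G(z)|\le e^{v(|z|^2-\operatorname{Re}z^2)}=e^{2vy^2},\qquad|\chi(z)e^{2iz}|\le\frac{4e^{-y}}{x^2+y^2}.
$$
By Cauchy's theorem we may integrate along the line $\operatorname{Im}z=y>0$ instead. This gives the bound $(4\pi/y)e^{2vy^2-y}$. Now take $y=1/(4v)$ and use $v\le1$.
\end{proof}

\end{document}
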